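\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gN}{\mathcal N}
\newcommand{\gP}{\mathcal P}
\newcommand{\gT}{\mathcal T}
\newcommand{\gX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\pmean}{\mathsf m}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On the Complexity of Sampling from Gaussian Mixtures\\ with Exact Scores}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics can need exponentially many iterations on a Gaussian mixture, and the usual remedy is to anneal through a list of noise levels. We determine what any algorithm can achieve with such a list, even when it has the exact scores and unlimited computation. Consider mixtures of arbitrarily many unit-covariance Gaussians in $\R^d$ with means of norm at most $\sqrt d$. With the best schedule of $L$ noise levels bounded by $\smax$, the optimal number of score queries is
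\[
\exp\left(\widetilde\Theta\left(1+\frac{d}{L^2}+\frac{d}{L(1+\smax^2)}\right)\right).
\]
In particular, the vanilla score requires $e^{\Theta(d)}$ queries. Up to logarithms, polynomially many queries suffice if and only if $L\gtrsim\sqrt d+d/(1+\smax^2)$. Earlier lower bounds of this kind concerned a particular algorithm, or let an adversary perturb the mixture or its scores. Our lower bound rests on a structural theorem for sums of Gaussians with few distinct variances and unbounded coefficients. Our upper bound extrapolates the score between and beyond the available levels, and shows that arbitrarily small noise is enough. We also show that chain-rule sampling with patches of size $Q$ has query complexity $e^{\Theta(Q)}$, up to polynomial factors in $d$.
\end{abstract}

\section{Introduction}

Langevin dynamics (LD) draws samples from a density $P$ on $\R^d$ using only its score $\nabla\log P$, through the iteration
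\[
x_t=x_{t-1}+\frac{\delta_t}{2}\nabla\log P(x_{t-1})+\sqrt{\delta_t}\,\epsilon_t,\qquad \epsilon_t\sim\gN(0,I_d).
\]
It can be very slow when $P$ has several modes. Score-based generative models therefore use the scores of the smoothed densities $P_\sigma=P*\gN(0,\sigma^2I_d)$ along a schedule of noise levels \cite{SE19}. The rules of Song and Ermon \cite{SE20} ask for a top level as large as the diameter of the data, and for consecutive levels with ratio $1+O(d^{-1/2})$.

Cheng, Fu and Farnia \cite{CFF} examined what happens without these precautions. They constructed Gaussian mixtures on which LD misses components for $e^{\Omega(d)}$ iterations, and showed that annealed LD with bounded noise does no better. They proposed Chained-LD, which samples small patches of coordinates in turn, as an alternative.

These results leave open whether the fault lies with the dynamics or with the information that it is given. The question is delicate because the score of a Gaussian mixture is analytic. Every component affects its value at every point, and the score on any open set determines the whole mixture. Known lower bounds for general algorithms avoid this issue by modifying the mixture \cite{GLR} or by allowing errors in the score \cite{XP,WZ}, so that the oracle can answer identically on different targets. Wang and Zhang \cite{WZ} ask whether nearly $\sqrt d$ noise levels are still needed when the sampler knows that the scores are exact.

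In this work we characterize the power of exact scores. We summarize the contributions as follows.
\begin{itemize}
\item \emph{Hardness for all algorithms.} Sampling a Gaussian mixture from its exact score requires $e^{\Omega(d)}$ queries (Theorem~\ref{thm:vanilla}). This is a case of a lower bound that applies to every noise schedule (Theorem~\ref{thm:schedule}).
\item \emph{The optimal trade-off.} With $L$ levels in $[0,\smax]$, fixed in advance, the logarithm of the query complexity is $1+d/L^2+d/(L(1+\smax^2))$ up to logarithmic factors (Theorem~\ref{thm:main}). Thus about $\sqrt d$ levels are necessary for a polynomial number of queries. Large noise is not necessary: $d$ levels of arbitrarily small noise suffice.
\item \emph{Adaptive levels.} If the sampler picks its levels as it runs, the lower bound holds with $d/L^3$ in place of $d/L^2$ (Theorem~\ref{thm:adaptive}). This is tight, up to logarithms in the exponent, when $\smax^2\le L$.
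\item \emph{Chained sampling.} The conditional scores used by Chained-LD allow polynomially many queries if and only if the patch size is $O(\log d)$ (Corollary~\ref{cor:chain}).
\end{itemize}

\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\nm\cdot$ for the Euclidean norm, $x_I$ for the coordinates of $x$ in $I$, and $\TV$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide powers of $\log d$.

\section{Related Works}

\textbf{Hardness of Sampling from Mixtures:} The lower bounds of \cite{CFF} concern the Langevin iteration from a specified initialization. Ge, Lee and Risteski \cite{GLR} showed that simulated tempering samples mixtures of equal-covariance Gaussians in time polynomial in the dimension, the radius of the means and the inverse of the smallest weight. So our hard instances must have many components. They also proved an exponential lower bound for all algorithms, for a bounded perturbation of the log-density of two Gaussians with different variances. He and Zhang \cite{HZ} obtained exponential bounds for general smooth potentials. In neither case is the hard target a Gaussian mixture.

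\medskip\noindent\textbf{Query Complexity of Diffusion Sampling:} When all noise levels are available, $\widetilde O(d)$ queries to approximate scores suffice \cite{BDDD,CCDR}. This was recently improved to $\widetilde O(\sqrt d)$ \cite{WZ,Settle}. The closest work to ours is by Xun and Price \cite{XP}. They proved that a sampler with a polynomial budget must visit $\widetilde\Omega(\sqrt d)$ levels, even adaptively, if the oracle is only $L^p$-accurate. We take from them the idea that a random codebook is informative only in a narrow window of noise levels. Their oracle suppresses the signal outside the window, which an exact oracle cannot do. The lower bounds of \cite{WZ} also rely on the sampler having to tolerate errors. Liu \cite{Liu} studies exact smoothed scores for Gaussian targets.

\medskip\noindent\textbf{Origins of the Techniques:} Wang and Zhang \cite{WZ} interpolate scores across windows of noise levels of width about $d^{-1/2}$. We extrapolate over arbitrary distances, where the score may have complex poles, and feed the result to stochastic localization \cite{Eldan,EM}. In the lower bound, the rotation argument is a quantitative form of the Kac--Bernstein characterization of Gaussians. The interpolation lemma combines Auerbach bases with volume sampling \cite{DRVW}. Removing one summand in each group of variables follows the pattern of slice-rank arguments \cite{Tao}. Orthogonalizing adaptive linear queries under a Gaussian prior is standard in information-based complexity \cite{TWW}.

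\section{Preliminaries}

\subsection{Gaussian Mixtures and Noise Levels}

\begin{definition}
The class $\gP_d$ consists of all finite mixtures $P=\sum_i w_i\gN(\mu_i,I_d)$ with $\nm{\mu_i}^2\le d$. The number of components is unrestricted. We write $P=\nu*\gN(0,I_d)$, where $\nu=\sum_iw_i\delta_{\mu_i}$.
\end{definition}

The radius $\sqrt d$ is the scale considered in \cite{CFF}. We describe a noise level $\sigma\ge0$ by its \emph{amplitude}
\[
a(\sigma)=(1+\sigma^2)^{-1/2}\in(0,1].
\]
Thus $P_\sigma$ is the law of $X+Z/a(\sigma)$ for independent $X\sim\nu$ and $Z\sim\gN(0,I_d)$.

\subsection{Exact Score Queries}

A \emph{query} $(\sigma,y)$ returns the real vector $\nabla\log P_\sigma(y)$ without error. A \emph{sampler} is any measurable randomized procedure that makes adaptive queries and outputs a point, whose law we denote by $\widehat P$. Computation is free, and bounds on the number of queries hold on every run. A \emph{schedule} is a finite set $\Sigma$ of levels, fixed in advance, to which the queries are confined. It models the levels on which a score network has been trained.

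\begin{definition}
$N^*(d,L,\smax)$ is the least $N$ for which some schedule of at most $L$ levels in $[0,\smax]$ admits a sampler with $N$ queries and $\TV(\widehat P,P)\le0.1$ for every $P\in\gP_d$.
\end{definition}

We say that a sampler \emph{fails} if $\TV(\widehat P,P)\ge0.9$ for some $P\in\gP_d$. Throughout, $d\ge2$ and $N\ge1$.

\section{Theoretical Analysis of the Hardness of Score-Based Sampling}\label{sec:hard}

\subsection{Sampling with the Vanilla Score}

We start with the oracle used by LD. The proofs for this section are in Appendices~\ref{app:structure} and~\ref{app:lower}.

\begin{theorem}\label{thm:vanilla}
Every sampler that makes $N\le d^{-1}e^{cd}$ queries to the exact score $\nabla\log P$ fails.
\end{theorem}

Hence no choice of step sizes, momentum, preconditioning, restarts or tempering can remove the exponential complexity of LD on $\gP_d$.

\subsection{Sampling with a General Noise Schedule}

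Let a schedule $\Sigma$ have amplitudes $a_1,\dots,a_L$, and put $a_0=1$. For $a\in(0,1)$ define
\[
U_\Sigma(a)=\sum_{j=0}^L\left(\frac1{(a-a_j)^2}+\frac1{a^2}\right).
\]
This potential measures how well the schedule covers the amplitude $a$. A single poorly covered amplitude makes sampling hard.

\begin{theorem}\label{thm:schedule}
For every schedule $\Sigma$ and every $a\in(0,1)$, every sampler that makes
\[
N\le d^{-1}\exp\big(cd/U_\Sigma(a)\big)
\]
exact queries at levels in $\Sigma$ fails.
\end{theorem}

The levels may be arbitrarily close to one another. This is the difficult case, because the sampler can then form high-order differences in $\sigma$. Section~\ref{sec:upper} shows that such differences do reveal the score at distant levels.

The hard mixture has two parts. Nearly all of its mass lies on a Poisson codebook, with about one mean in each region that can be resolved at amplitude $a$. The rest is a \emph{mask} of light components with random weights. The mask adds noise to every linear combination $G$ of the queried kernels, and this noise is at most a polynomial factor smaller than $G$. It remains to show that the random part of the codebook's contribution to $G$ is exponentially smaller.

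For a single Gaussian kernel this is a direct calculation. A wide kernel averages over many means, and a narrow one meets none. However, $G$ can have exponentially many terms with unbounded coefficients, and cancellation might produce a bump of just the critical width. We rule this out in three steps. First, the Brascamp--Lieb inequality shows that $G$ has nearly the same width in all large blocks of coordinates. Second, a sum with only one variance has the width of that variance. Third, each level is assigned its own block, in which an interpolation operator removes it exactly. For $a$ of constant order, the block for level $j$ needs about $\log(Nd)/(a-a_j)^2$ coordinates. The blocks must fit into $d$ coordinates, which explains the form of $U_\Sigma$.

\subsection{Sampling with Adaptively Chosen Noise Levels}

\begin{theorem}\label{thm:adaptive}
Suppose that a sampler chooses its levels adaptively from $[0,\smax]$, and uses at most $L$ distinct levels on each run. If it makes
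\[
N\le d^{-1}\exp\left(\frac{cd}{L^3}+\frac{cd}{L(1+\smax^2)}\right)
\]
exact queries, then it fails. The value $\smax=\infty$ is allowed.
\end{theorem}

\section{Sampling with Extrapolated Scores}\label{sec:upper}

For $X\sim\nu$ and $Z\sim\gN(0,I_d)$, let $\pmean_\nu(a,w)=\E[X\mid aX+Z=w]$. If $a=a(\sigma)$, then
\[
\nabla\log P_\sigma(y)=a^2\big(\pmean_\nu(a,ay)-y\big).
\]
So a query evaluates $\pmean_\nu(a_j,\cdot)$ at a point of our choice. Algorithm~\ref{alg} needs this function at amplitudes outside the schedule. By the heat equation, queries on a small grid around $w$ determine the first $q$ Taylor coefficients of $\pmean_\nu(\cdot,w)$ at $a_j$, to any precision. The coefficients at $k$ levels together determine it up to a distance of about $\sqrt{kq/d}$.

\begin{algorithm}[h]
\caption{Sampling with extrapolated scores}\label{alg}
\begin{algorithmic}[1]
\Require Schedule $\Sigma$, order $q$, accuracy $\varepsilon$.
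\State $T\gets\lceil d/\varepsilon^2\rceil$, and draw $y_1\sim\gN(0,I_d/T)$.
\For{$i\gets1$ to $T-1$}
\State $a\gets\sqrt{i/T}$ and $w\gets y_i/a$.
\State Query the levels nearest to $a$ at the points $w+\zeta\alpha$, for $\alpha\in\mathbb Z_{\ge0}^d$ with $\nm\alpha_1\le2q-2$.
\State Choose a regular mixing measure $\nu'$ that fits the answers.
\State Draw $y_{i+1}\sim\gN\big(y_i+\pmean_{\nu'}(a,w)/T,\ I_d/T\big)$.
\EndFor
\State \Return $y_T$
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:upper} specifies the spacing $\zeta$ and the choice of $\nu'$, and proves the results of this section.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1/2)$ and let $q\ge1$ be an integer. Suppose that for every $a\in(0,1]$ there is $r\in(0,1]$ with
\begin{equation}\label{eq:cover}
q\cdot\#\{j:|a_j-a|\le r\}\ge C\big(dr^2+\log(d/\varepsilon)\big).
\end{equation}
Then Algorithm~\ref{alg} achieves $\TV(\widehat P,P)\le\varepsilon$ for every $P\in\gP_d$, with at most $(d/\varepsilon)^C\binom{d+2q}{d}$ queries.
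\end{theorem}

Optimizing Theorems~\ref{thm:schedule} and~\ref{thm:upper} over the schedule gives our main result.

\begin{theorem}\label{thm:main}
Let $d$ be sufficiently large, $L\ge1$ and $0<\smax<\infty$. Put
\[
D=\frac d{L^2}+\frac d{L(1+\smax^2)}.
\]
Then
\[
d^{-1}e^{cD}\ \le\ N^*(d,L,\smax)\ \le\ d^{\,C\left(1+D+\sqrt{d\log d}/L\right)}.
\]
\end{theorem}

Since $\sqrt{d\log d}/L\le\sqrt{D\log d}$, the two exponents agree up to logarithms. For a polynomial number of queries,
\[
L\gtrsim\sqrt{\frac d{\log d}}+\frac{d}{(1+\smax^2)\log d}\ \text{ is necessary, and }\ 
L\gtrsim\sqrt{d\log d}+\frac d{1+\smax^2}\ \text{ is sufficient.}
\]
For schedules fixed in advance, this answers the question of \cite{WZ} affirmatively. In the bounded-noise setting of \cite{CFF}, the exponent is $\widetilde\Theta(1+d/L)$, whether or not the levels are adaptive. The benefit of large noise is that it reduces the required number of levels from $d$ to $\sqrt d$.

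\begin{remark}
The upper bound counts queries. We do not claim that Algorithm~\ref{alg} is computationally efficient or tolerates the errors of a learned score. The lower bounds apply to any error model in which exact answers are permitted.
\end{remark}

Finally, consider the oracle of Chained-LD \cite{CFF}. The coordinates are split into patches $x^{(1)},\dots,x^{(d/Q)}$ of size $Q\ge2$, and a query returns $\nabla_{x^{(i)}}\log P(x^{(i)}\mid x^{(1)},\dots,x^{(i-1)})$.

\begin{corollary}\label{cor:chain}
Consider the mixtures in $\gP_d$ for which every patch of every mean has squared norm at most $Q$. The optimal number of conditional score queries for total variation error $0.1$ lies between $Q^{-1}e^{cQ}$ and $d^Ce^{CQ}$.
\end{corollary}

\section{Conclusion}

We determined the query complexity of sampling Gaussian mixtures from exact scores as a function of the number and the size of the noise levels, up to logarithms in the exponent. Those logarithms remain to be removed. A larger gap remains when the levels are both adaptive and unbounded. There we show that a polynomial budget requires $\widetilde\Omega(d^{1/3})$ levels and that $\widetilde O(\sqrt d)$ suffice, and we do not know which exponent is correct.

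\appendix

\section{Sums of Gaussians with Few Variances}\label{app:structure}

The lower bounds use three published results.
\begin{itemize}
\item \emph{Geometric Brascamp--Lieb inequality} (Ball, Barthe; see \cite{BCCT}). Suppose that linear maps $B_i$ and numbers $c_i>0$ satisfy $B_iB_i^\top=I$ and $\sum_ic_iB_i^\top B_i=I$. Then $\int\prod_if_i(B_iz)^{c_i}dz\le\prod_i(\int f_i)^{c_i}$ for all integrable $f_i\ge0$.
\item \emph{VC bound} (\cite{KM}; \cite[Theorem 8.14]{AB}). Suppose that a family of sets has $w$ real parameters, and that membership can be decided with $s$ arithmetic operations, comparisons and exponentiations. Then its VC dimension is $O(s^2w^2)$.
\item \emph{Net theorem} \cite{BEHW}. For a Borel-parametrized family of VC dimension at most $V$, a sample of $C(V/\delta)\log(2/\delta)$ independent points meets every member of probability at least $\delta$, with probability at least $1/2$.
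\end{itemize}

In this appendix and the next, $n$ is a power of two, $N\ge1$ and $\Lambda\ge1$. We set
\[
p=1-\frac1n,\qquad K=N(n+1),\qquad A=\frac{n}{10^5\Lambda},
\]
and assume that $e^A\ge100K^3$. In particular $A\ge1$ and $n\ge10^5$.

A \emph{term of level} $t\ge0$ is a function
\[
x\mapsto(\alpha+\ip\beta x)\exp\Big(\ip\theta x-\frac{1+t}2\nm x^2\Big)
\]
with arbitrary real $\alpha,\beta,\theta$. Let $\kappa(t)=\min\{1,|t-1|\}$. A set of levels is \emph{admissible} if $\sum_t\kappa(t)^{-2}\le\Lambda$. A sum of at most $N$ terms is \emph{admissible} if its set of distinct levels is.

A \emph{block} is a dyadic interval in $[n]$. Define
\begin{align*}
\Omega&=\{x\in\R^n:\nm x\le5\sqrt n\},\\
\Omega_0&=\{x\in\R^n:\nm x^2\ge n/2,\text{ and }\nm{x_I}^2\le4|I|\text{ for all blocks with }|I|\ge4A\}.
\end{align*}
Finally, let $h_*=\frac12\log(\pi e)$ and $\lambda=e^{-nh_*}$. The number $\lambda$ is the typical height of a Gaussian density of level $1$. The goal of this appendix is to show that an admissible sum has almost no mass at that height.

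\begin{proposition}\label{prop:gap}
Let $G$ be an admissible sum on $\R^n$ with $\int_\Omega|G|^p\le1$, and let
\[
W=\{x\in\Omega_0:\lambda e^{-A}\le|G(x)|^p\le\lambda e^A\}.
\]
Then $\int_W|G|^p\le e^{-A}$.
\end{proposition}

We need three lemmas. The first controls a space of functions in terms of its dimension alone, which is why the coefficients of $G$ play no role.

\begin{lemma}\label{lem:interp}
Let $S$ be a space of continuous functions on a closed ball $E$, of dimension $k$ with $1\le k\le K$. There are $f_1,\dots,f_k\in S$ with $\int_E|f_b|^p=1$ such that the probability density $\Phi=\frac1k\sum_b|f_b|^p$ on $E$ has the following properties.
\begin{enumerate}
\item[(i)] $|f(x)|^p\le K\Phi(x)\int_E|f|^p$ for all $f\in S$ and $x\in E$.
\item[(ii)] There are random points $z_1,\dots,z_k\in E$ and random functions $\ell_1,\dots,\ell_k$ such that the operator $\Pi f=\sum_bf(z_b)\ell_b$ is the identity on $S$, and for all $x\in E$ and $\psi\ge0$,
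\[
\E\sum_b|\ell_b(x)|^p\psi(z_b)\le K^2\Phi(x)\int_E\psi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $f_1,\dots,f_k$ in the compact set $\{f\in S:\int_E|f|^p\le1\}$ to maximize the absolute value of their determinant in a fixed basis. Then $\int_E|f_b|^p=1$. By Cramer's rule, every element of this set is a combination of the $f_b$ with coefficients in $[-1,1]$. Subadditivity of $|\cdot|^p$ gives (i).

Let $\Delta(z)=\det(f_i(z_b))_{i,b}$ for $z\in E^k$, and draw $z$ with density proportional to $|\Delta|^p$. Write $z^{b\to x}$ for $z$ with $z_b$ replaced by $x$, and put $\ell_b(x)=\Delta(z^{b\to x})/\Delta(z)$. These are the Lagrange interpolation functions of $S$, so $\Pi$ is the identity on $S$. Moreover,
\[
\E|\ell_b(x)|^p\psi(z_b)\le\frac{\int|\Delta(z^{b\to x})|^p\,dz_{-b}}{\int|\Delta(z)|^p\,dz}\int_E\psi.
\]
The function $x\mapsto\Delta(z^{b\to x})$ lies in $S$, so (i) bounds the fraction by $K\Phi(x)$. Summing over $b$ gives (ii).
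\end{proof}

We apply the lemma to sections of a sum $H$ of at most $N$ terms. Take any orthogonal coordinates $(u,v,z)$ with $u,v\in\R^m$ and $m\le n$, where $z$ may be absent. All the sections $H(\cdot,v,z)$ lie in a single space of dimension at most $N(m+1)\le K$. Its elements are sums of at most $N$ terms, with the levels of $H$. The same holds for the sections in $v$. Applying (i) twice, we obtain for every ball $E\subset\R^m$ probability densities $\Phi,\Phi'$, independent of $z$, such that
\begin{equation}\label{eq:dom}
|H(u,v,z)|^p\le K^2\,\Phi(u)\Phi'(v)\int_{E\times E}|H(\cdot,\cdot,z)|^p\qquad(u,v\in E).
\end{equation}

The second lemma concerns a density that is dominated by a product both before and after a rotation. It says that the two halves then have nearly the same width.

\begin{lemma}\label{lem:balance}
Let $m>4A$. Let $\rho\ge0$ be a density on $\R^m\times\R^m$ of mass at most one, with marginals $\rho_1,\rho_2$. Suppose that there are probability densities $\Phi_1,\dots,\Phi_4$ with
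\[
\rho(x,y)\le e^A\Phi_1(x)\Phi_2(y),\qquad
\rho(x,y)\le e^A\Phi_3\Big(\frac{x+y}{\sqrt2}\Big)\Phi_4\Big(\frac{x-y}{\sqrt2}\Big).
\]
Then, outside a set of $\rho$-measure $5e^{-2A}$, both $\log\rho_1(x)$ and $\log\rho_2(y)$ are within $4\sqrt{mA}$ of $\frac12\log\rho(x,y)$.
\end{lemma}

\begin{proof}
For $|\delta|<1/2$, put $c_1=\frac12+\delta$ and $c_2=\frac12-\delta$. The geometric mean of the two hypotheses gives
\[
\int\rho\,(\Phi_1/\Phi_2)^\delta\le e^A\int\Phi_1^{c_1}\Phi_2^{c_2}\Phi_3^{1/2}\Phi_4^{1/2}.
\]
Substitute $x=\sqrt{c_2}\,x'$ and $y=\sqrt{c_1}\,y'$. The four maps $x'$, $y'$ and $\sqrt{c_2}\,x'\pm\sqrt{c_1}\,y'$, with weights $c_1,c_2,\frac12,\frac12$, satisfy the hypotheses of the Brascamp--Lieb inequality. Therefore the last integral is at most
\[
(c_1c_2)^{m/2}\,c_2^{-mc_1/2}\,c_1^{-mc_2/2}\,2^{m/2}=(2c_1^{c_1}c_2^{c_2})^{m/2}\le e^{2m\delta^2}.
\]
Here we used $\sum_ic_i\log(2c_i)\le\sum_ic_i(2c_i-1)=4\delta^2$. Take $\delta=\pm\sqrt{A/m}$. By Markov's inequality, $|\log\Phi_1-\log\Phi_2|\le5\sqrt{mA}$ outside a set of $\rho$-measure $2e^{-2A}$.

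Each of the ratios $\rho_1/\Phi_1$, $\rho_2/\Phi_2$ and $\rho/(\Phi_1\Phi_2)$ is at most $e^A$. Since its denominator is a probability density, each is below $e^{-2A}$ on a set of $\rho$-measure at most $e^{-2A}$. Outside all these sets,
\[
\big|\log\rho_i-\tfrac12\log\rho\big|\le2A+\tfrac52\sqrt{mA}+A\le4\sqrt{mA}.\qedhere
\]
\end{proof}

The third lemma identifies the width of a sum with one level. Let
\[
h(t)=\frac12\log\frac{2\pi e}{p(1+t)}.
\]

\begin{lemma}\label{lem:single}
Let $4A<m\le n$. Let $f$ be a sum of at most $N$ terms of level $t$ on $\R^m$, with $\int_{\nm x\le4\sqrt m}|f|^p\le1$. Put $B=\{\nm x\le2\sqrt m\}$ and
\[
Y(f)=\big\{x\in B:\ \big|\log|f(x)|^p+mh(t)\big|\le12\sqrt{mA}\big\}.
\]
Then $\int_{B\setminus Y(f)}|f|^p\le10e^{-2A}$.
\end{lemma}

\begin{proof}
We may assume that $\alpha=\int_B|f|^p\ge e^{-2A}$. Let $\varphi$ be the density of $\gN(0,I_m/(p(1+t)))$, and let
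\[
B'=\{y\in B:|\log\varphi(y)+mh(t)|\le2\sqrt m\}.
\]
Under $\varphi$, the variable $-\log\varphi$ has mean $mh(t)$ and variance $m/2$. The Markov and Chebyshev inequalities give $\varphi(B')\ge1-\frac1{4p}-\frac18\ge\frac12$.

We apply Lemma~\ref{lem:balance} to $\rho(x,y)=|f(x)|^p\varphi(y)\mathbf 1_{B\times B'}(x,y)$. The first hypothesis holds because $\rho$ is a product. For the second, note that $H(x,y)=f(x)\varphi(y)^{1/p}$ is a sum of at most $N$ terms of level $t$ on $\R^{2m}$. Use \eqref{eq:dom} with $u,v=(x\pm y)/\sqrt2$ and $E$ the centered ball of radius $2\sqrt{2m}$. The set $E\times E$ contains the support of $\rho$ and is contained in $\{\nm x\le4\sqrt m\}$. So the integral in \eqref{eq:dom} is at most one.

The marginals of $\rho$ are $\varphi(B')|f|^p$ on $B$ and $\alpha\varphi$ on $B'$. Outside a set of $\rho$-measure $5e^{-2A}$, we conclude that
\[
\big|\log|f(x)|^p+mh(t)\big|\le8\sqrt{mA}+2A+\log2+2\sqrt m\le12\sqrt{mA}.
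\]
This condition involves only $x$, and $\varphi(B')\ge1/2$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\rho=|G|^p\mathbf 1_{\Omega_0}$. For a block $I$, let $\rho_I$ be the marginal of $\rho$ on $I$, and put $r_I(x)=-|I|^{-1}\log\rho_I(x_I)$.

\emph{Step 1: all large blocks have nearly the same rate.} Let $J$ be a block whose halves $I,I'$ have size $m>4A$. Apply \eqref{eq:dom} to $G$, with $z=x_{[n]\setminus J}$ and $E$ the centered ball of radius $2\sqrt n$. Do this once for $(u,v)=(x_I,x_{I'})$ and once for $u,v=(x_I\pm x_{I'})/\sqrt2$. The set $E\times E\times\{\nm z\le2\sqrt n\}$ contains $\Omega_0$ and is contained in $\Omega$. Integrating over $z$ therefore shows that $\rho_J$ satisfies both hypotheses of Lemma~\ref{lem:balance}.

So $r_I$ and $r_{I'}$ are within $4\sqrt{A/m}$ of $r_J$, outside a set of $\rho$-measure $5e^{-2A}$. Take a union bound over $J$, and sum the geometric series over the ancestors of a block. Outside a set $W_0$ with $\rho(W_0)\le5ne^{-2A}$, we get $|r_I-r_{[n]}|\le14\sqrt{A/|I|}$ for every block with $|I|>4A$. On $W$ we have $|r_{[n]}-h_*|\le A/n$. Hence, for these blocks,
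\begin{equation}\label{eq:rates}
\big|\log\rho_I(x_I)+|I|h_*\big|\le15\sqrt{|I|A}\qquad(x\in W\setminus W_0).
\end{equation}

\emph{Step 2: a block for each level.} Write $G=G_1+\dots+G_L$, where $G_j$ collects the terms of level $t_j$ and $L\le N$. Let $m_j$ be the least power of two that is at least $200^2A/\kappa(t_j)^2$. Then $\sum_jm_j\le80000A\Lambda\le n$. Placing them in decreasing order of size, we find disjoint blocks $I_j$ with $|I_j|=m_j$. Since $n\kappa(t_j)\ge m_j\kappa(t_j)\ge42$,
\[
|h(t_j)-h_*|\ge\frac12\Big|\log\frac{1+t_j}2\Big|-\frac1n\ge\frac{\kappa(t_j)}6-\frac1n\ge\frac{\kappa(t_j)}7.
\]
Consequently,
\begin{equation}\label{eq:sep}
m_j|h(t_j)-h_*|\ge28\sqrt{m_jA}\ge27\sqrt{m_jA}+2A.
\end{equation}

Let $E_j$ be the centered ball of radius $4\sqrt{m_j}$ in the coordinates $I_j$. Apply Lemma~\ref{lem:interp} on $E_j$ to the space, described before \eqref{eq:dom}, that contains the sections of $G_j$ in these coordinates. This gives functions $f_{j,b}$ of level $t_j$, a density $\Phi_j$ and an operator $\Pi_j$. Let $T_j$ be the set of $x_{I_j}$ that satisfy the inequality in \eqref{eq:rates}. It lies in the ball of radius $2\sqrt{m_j}$, which supports $\rho_{I_j}$. We claim that there is $B_j\subset T_j$ with
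\begin{equation}\label{eq:Bj}
\Phi_j(B_j)\le11e^{-2A},\qquad\rho_{I_j}(T_j\setminus B_j)\le Ke^{-2A}.
\end{equation}
Write $m=m_j$ and consider two cases.
\begin{itemize}
\item If $h(t_j)>h_*$, take $B_j=T_j$. We have $\vol(T_j)\le e^{mh_*+15\sqrt{mA}}$, and $|f_{j,b}|^p\le e^{-mh(t_j)+12\sqrt{mA}}$ on $Y(f_{j,b})$. By \eqref{eq:sep}, the integral of $|f_{j,b}|^p$ over $T_j\cap Y(f_{j,b})$ is at most $e^{-2A}$. Lemma~\ref{lem:single} bounds the integral over the rest of $T_j$.
\item If $h(t_j)<h_*$, take $B_j=T_j\setminus\bigcup_bY(f_{j,b})$. Lemma~\ref{lem:single} gives the first bound. We have $\vol(Y(f_{j,b}))\le e^{mh(t_j)+12\sqrt{mA}}$, and $\rho_{I_j}\le e^{-mh_*+15\sqrt{mA}}$ on $T_j$. So \eqref{eq:sep} gives the second bound.
\end{itemize}

\emph{Step 3: removing all the levels.} Draw the operators $\Pi_j$ independently, and let $\Pi_j$ act on the variable $x_{I_j}\in E_j$. They commute, and $(1-\Pi_j)G_j=0$. Hence $\prod_j(1-\Pi_j)G=0$, that is,
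\[
G=\sum_{\emptyset\ne S\subset[L]}(-1)^{|S|+1}\Big(\prod_{j\in S}\Pi_j\Big)G.
\]
Write $x_{-S}$ for the coordinates outside $\bigcup_{j\in S}I_j$. Subadditivity of $|\cdot|^p$ and Lemma~\ref{lem:interp}(ii) give, for $x\in\Omega_0$,
\[
|G(x)|^p\le\sum_{\emptyset\ne S\subset[L]}\ \prod_{j\in S}\big(K^2\Phi_j(x_{I_j})\big)\int_{\prod_{j\in S}E_j}|G(z,x_{-S})|^p\,dz.
\]
If $\nm{x_{-S}}^2\le4n$, then $(z,x_{-S})$ has squared norm at most $20n$, so it lies in $\Omega$. Integrating over $x$ and using \eqref{eq:Bj},
\[
\rho\{x:x_{I_j}\in B_j\text{ for all }j\}\le(1+11K^2e^{-2A})^L-1\le22LK^2e^{-2A}.
\]
Together with \eqref{eq:rates} and \eqref{eq:Bj}, this gives
\[
\rho(W)\le(5n+LK+22LK^2)e^{-2A}\le28K^3e^{-2A}\le e^{-A}.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Hard Mixture}

We give the algorithm more than the score. A \emph{linear query} $(t,y)$ to a finite signed measure $\tilde\nu$ on $\Omega$ returns the $n+1$ integrals of
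\[
e^{-t\nm{x-y}^2/2}\quad\text{and}\quad x_i\,e^{-t\nm{x-y}^2/2}\quad(i\in[n])
\]
against $\tilde\nu$. We call $t$ the level of the query.

\begin{proposition}\label{prop:hard}
Let $\eta\in(0,1/2)$ and $A\ge C\log(Nn/\eta)$. Let $t_0>1$ satisfy $\kappa(t_0)^{-2}\le\Lambda$. There are a random, countably supported signed measure $\tilde\nu$ on $\Omega$ and a random set $\gT\subset\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, the measure $\tilde\nu$ is positive, and its normalization $\nu$ satisfies $\big(\nu*\gN(0,I_n/t_0)\big)(\gT)\ge1-\eta$.
\item[(b)] For every algorithm with $N$ adaptive linear queries, the probability that it uses an admissible set of levels and outputs a point of $\gT$ is at most $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma$ be the standard Gaussian density on $\R^n$, and write $\nm G_p=(\int_\Omega|G|^p)^{1/p}$.

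\emph{Step 1: the mask.} Consider the sets $\{x\in\Omega:|G(x)|>u\}$, where $G$ is any sum of $N$ terms and $u\ge0$. They have VC dimension at most $V=C(Nn)^4$. For each $k\ge1$ there is a set $\mathcal M_k\subset\Omega$ of at most $CVk2^k$ points that meets each of these sets of volume at least $2^{-k}\vol(\Omega)$, and satisfies
\begin{equation}\label{eq:netmass}
\vol(\Omega)\sum_{x\in\mathcal M_k}\gamma(x)\le4CVk2^k.
\end{equation}
Indeed, a uniform sample has the first property with probability at least $1/2$, by the net theorem. It has the second with probability at least $3/4$, by Markov's inequality. Fix these sets. For a number $\omega>0$ chosen below, define
\[
w_k=\omega\vol(\Omega)2^{-k}k^{-4},\qquad\nm G_*^2=\sum_{k\ge1}w_k^2\sum_{x\in\mathcal M_k}G(x)^2.
\]
If $G$ is a sum of $N$ terms, the set $\{|G|>\nm G_*/w_k\}$ misses $\mathcal M_k$. It therefore occupies less than a $2^{-k}$ fraction of $\Omega$. Integrating the decreasing rearrangement of $|G|^p$ gives
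\[
\nm G_p^p\le\vol(\Omega)\sum_{k\ge1}2^{-k}\Big(\frac{\nm G_*}{w_k}\Big)^p\le\vol(\Omega)^{1/n}\Big(\frac{\nm G_*}\omega\Big)^p\sum_{k\ge1}2^{-k/n}k^4.
\]
The series converges because $p<1$, and is at most $Cn^5$. Since $\vol(\Omega)^{1/n}\le C$,
\begin{equation}\label{eq:mask}
\nm G_p\le Cn^{10}\omega^{-1}\nm G_*.
\end{equation}

\emph{Step 2: the measure.} Let $\gX$ be a Poisson process on $\Omega_0$ with constant intensity $\lambda$. Let $g_{k,x}$ be standard Gaussians, independent of each other and of $\gX$. Put $b=C\log(V/\eta)$ and
\begin{equation}\label{eq:instance}
\tilde\nu=\sum_{x\in\gX}\frac{\gamma(x)}\lambda\,\delta_x+\sum_{k\ge1}\sum_{x\in\mathcal M_k}w_k\gamma(x)(bk+g_{k,x})\,\delta_x.
\end{equation}
The first sum is the codebook and the second is the mask. By \eqref{eq:netmass}, the mask has finite total variation almost surely. With probability at least $1-\eta/4$, we have $|g_{k,x}|\le bk$ for all $k$ and $x$. On this event the mask is positive and has mass at most $C\omega bV$. Choose $\omega=c\eta/(bV)$, so that this mass is at most $\eta/10$.

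Put $\kappa_0=\kappa(t_0)$, $\beta=t_0/(1+t_0)$ and $r^2=\frac n2(1-\kappa_0/4)$. Define
\[
\gT=\{y:\nm{x-\beta y}\le r\text{ for some }x\in\gX\}.
\]
A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$, and $n\kappa_0^2\ge10^5A$. So every fixed $y$ satisfies
\begin{equation}\label{eq:blind}
\Pr(y\in\gT)\le(1-\kappa_0/4)^{n/2}\le e^{-A}.
\end{equation}

\emph{Step 3: proof of (a).} By chi-square tail bounds, the mass of the codebook has mean
\[
\gamma(\Omega_0)\ge1-e^{-n/11}-2ne^{-2A}\ge0.9.
\]
Its variance is at most $\sup_{\Omega_0}\gamma/\lambda\le(\sqrt e/2)^{n/2}$. So this mass is at least $1/2$ with probability at least $1-\eta/4$.

For independent standard Gaussians $X$ and $Z$, the vector $X-\beta(X+Z/\sqrt{t_0})$ has law $\gN(0,I_n/(1+t_0))$. Also $(1+t_0)r^2\ge(1+\kappa_0/8)n$. After convolution with $\gN(0,I_n/t_0)$, the expected mass that the codebook puts outside $\gT$ is therefore at most
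\[
\Pr\big(\chi^2_n>(1+\kappa_0/8)n\big)\le e^{-n\kappa_0^2/512}\le e^{-A}.
\]
With probability at least $1-e^{-A/2}$, this mass is at most $e^{-A/2}$. On these events and the event of Step 2, the normalized mass outside $\gT$ is at most $2(e^{-A/2}+\eta/10)\le\eta$.

\emph{Step 4: the codebook contributes almost a constant.} Write $S(G)=\lambda^{-1}\sum_{x\in\gX}G(x)$. Fix an admissible $G$ with $\nm G_p=1$, and put
\[
\bar S(G)=\int_{\Omega_0}G\,\mathbf 1\{|G|^p<\lambda e^{-A}\}.
\]
We split $\Omega_0$ into three parts.
\begin{itemize}
\item The part where $|G|^p>\lambda e^A$ has volume at most $e^{-A}/\lambda$. It contains a point of $\gX$ with probability at most $e^{-A}$. Elsewhere $|G|\le|G|^p$, because $\lambda e^A\le1$.
\item The part $W$ contributes at most $e^{-A}$ to $S(G)$ in expected absolute value, by Proposition~\ref{prop:gap}.
\item The contribution of the remaining part has mean $\bar S(G)$ and variance at most $\lambda^{-1}\cdot\lambda e^{-A}\int_\Omega|G|^p=e^{-A}$.
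\end{itemize}
Extend $\bar S$ homogeneously to all admissible sums. Then
\begin{equation}\label{eq:const}
\E\min\{1,|S(G)-\bar S(G)|\}\le3\max\{1,\nm G_p\}\,e^{-A/2}.
\end{equation}

\emph{Step 5: proof of (b).} Fix the random seed of the algorithm. Stop it, with an arbitrary output, just before its levels cease to be admissible. Split its queries into at most $K$ scalar queries $\psi$, and put $G=\psi\gamma$. The answer $\int\psi\,d\tilde\nu$ is a known linear function of $G$ plus
\[
S(G)+\xi(G),\qquad\text{where}\quad\xi(G)=\sum_{k,x}w_kg_{k,x}G(x)\sim\gN(0,\nm G_*^2).
\]
Every linear combination of the queried functions $G$ is an admissible sum. By \eqref{eq:mask}, $\nm\cdot_*$ is a norm on their span. Discard linearly dependent queries, and apply Gram--Schmidt in this norm as the queries arrive. We obtain an equivalent algorithm whose $s$-th query $G_s$ is admissible, is determined by the earlier answers, has $\nm{G_s}_*=1$, and is orthogonal to the earlier queries. Given $\gX$ and the earlier answers, its answer has law $\gN(S(G_s),1)$.

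Compare this with a reference run, in which the $s$-th answer is drawn from $\gN(\bar S(G_s),1)$. The reference run is independent of $\gX$. Given $\gX$, couple the two runs maximally, one answer at a time. The probability that they ever differ is at most
\[
\sum_{s}\E_{\mathrm{ref}}\,\E_{\gX}\min\{1,|S(G_s)-\bar S(G_s)|\}\le CKn^{10}\omega^{-1}e^{-A/2}\le\eta/2.
\]
Here we used \eqref{eq:mask}, \eqref{eq:const}, and the fact that $\omega^{-1}$ is polynomial in $Nn/\eta$. By \eqref{eq:blind}, the output of the reference run lies in $\gT$ with probability at most $e^{-A}\le\eta/2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:vanilla}, \ref{thm:schedule} and \ref{thm:adaptive}}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Let $U=U_\Sigma(a)$. The hypothesis says that $d/U\ge c^{-1}\log(Nd)$. Since $U\ge a^{-2}$, the number $a^2d$ is large. Let $n$ be the largest power of two that is at most $a^2d/25$, and put
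\[
\Lambda=a^2U,\qquad t_0=a^{-2},\qquad\eta=1/(100d).
\]
Then $A\ge d/(5\cdot10^6U)$. If $c$ is small enough, $A$ satisfies the requirements of Proposition~\ref{prop:hard}.

Map each atom $x$ of $\tilde\nu$ to the mean $(x/a,0)\in\R^n\times\R^{d-n}$, whose squared norm is at most $d$. The score of the resulting mixture at amplitude $a_j$ can be computed from one linear query of level $t_j=a_j^2/a^2$. The normalization of $\tilde\nu$ cancels in this computation. If $\tilde\nu$ is not positive, we run the same simulation, return zero whenever a denominator vanishes, and enforce the sampler's budget. For $0\le j\le L$ we have $|t_j-1|\ge|a_j-a|/a$. Hence
\[
\sum_{j=0}^L\kappa(t_j)^{-2}\le\sum_{j=0}^L\Big(1+\frac{a^2}{(a-a_j)^2}\Big)=\Lambda.
\]
Consider the event $\{y:ay_{[n]}\in\gT\}$. With probability at least $1-\eta$, the target is a Gaussian mixture that gives this event mass at least $1-\eta$. The output of the sampler lies in it with overall probability at most $\eta$.

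It remains to make the mixture finite. Keep only the terms $k\le k_0$ of the mask in \eqref{eq:instance}. The proof of (a) is unaffected. Fix the seed and $\gX$, and discard linearly dependent scalar queries as before. For each history of answers, the functions queried so far and the next one are fixed. As $k_0\to\infty$, the mean and covariance of their Gaussian answers converge to those for the full mask. The limiting covariance is nonsingular by \eqref{eq:mask}. So the conditional law of the next answer converges in total variation. The stepwise coupling and dominated convergence now show that, for large $k_0$, truncation changes the output with probability at most $0.01$.

Averaging over the instances that satisfy (a), we find $P\in\gP_d$ and an event of $P$-mass at least $0.99$ and $\widehat P$-mass at most $0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanilla}]
For $\Sigma=\{0\}$ we have $U_\Sigma(1/2)=16$. Apply Theorem~\ref{thm:schedule}.
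\end{proof}

The next lemma finds a poorly covered amplitude in any schedule.

\begin{lemma}\label{lem:threshold}
Let $\Sigma$ have at most $L$ levels.
\begin{enumerate}
\item[(i)] One of the $4L$ amplitudes $a^{(i)}=\frac14+\frac i{16L}$, $i\in[4L]$, satisfies $U_\Sigma(a^{(i)})\le1000L^2$.
\item[(ii)] If $\Sigma\subset[0,\smax]$ with $\smax<\infty$, then $U_\Sigma(a(\smax)/2)\le16L(1+\smax^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=1/(16L)$. At least $3L$ of the points $a^{(i)}$ have distance at least $\delta/2$ from every amplitude of $\Sigma$. For each $j\ge1$, the sum of $(a^{(i)}-a_j)^{-2}$ over these points is at most $2\sum_{l\ge0}((l+\frac12)\delta)^{-2}=\pi^2/\delta^2$. So one of them has $\sum_{j\ge1}(a^{(i)}-a_j)^{-2}\le\pi^2/(3\delta^2)\le900L^2$. The other terms of $U_\Sigma$ add at most $16(L+1)+4$. This proves (i). In (ii), each of the at most $L+1$ summands is at most $8/a(\smax)^2$.
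\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
After halving $c$, it suffices to treat the two terms of the exponent separately. The construction for Theorem~\ref{thm:schedule} depends on the schedule only through $a$ and an upper bound $U$ on $U_\Sigma(a)$. Also, Proposition~\ref{prop:hard} allows adaptive levels. The second term therefore follows from Lemma~\ref{lem:threshold}(ii).

For the first term we may assume that $d/L^3$ is large. Take $4L$ disjoint groups of $d'=\lfloor d/(4L)\rfloor$ coordinates. In group $i$, place an independent copy of the construction, with $d'$ in place of $d$, with $a=a^{(i)}$ and $U=1000L^2$, and still with $\eta=1/(100d)$. The requirements on $A$ hold because $d'/U\ge d/(8000L^3)$. Let the target be the product of these mixtures and a standard Gaussian on the remaining coordinates. Its means have squared norm at most $4Ld'\le d$.

With probability at least $1-4L\eta\ge0.99$, all the factors satisfy (a). A true sample then passes all $4L$ tests with probability at least $0.99$. On the other hand, let $\Sigma$ be the set of levels that the sampler uses on a run. By Lemma~\ref{lem:threshold}(i), $\Sigma$ is admissible for at least one group. For each fixed group, regard the other groups as internal randomness of the sampler. By (b), the probability that $\Sigma$ is admissible for this group and that the output passes its test is at most $\eta$. So the output passes all the tests with probability at most $0.01$. Truncating all the masks together and averaging, as before, completes the proof.
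\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:extrap}
Let $a\in(0,1]$ and $r>0$. Suppose that $k$ distinct amplitudes $a_1,\dots,a_k$ of the schedule lie within distance $r$ of $a$, and that $M=kq\ge1800\,dr^2$. There is an estimator $\widehat\pmean(w)$ that uses at most $k\binom{d+2q}d$ queries and satisfies, for every target in $\gP_d$,
\[
\E\nm{\widehat\pmean(aX+Z)-\pmean_\nu(a,aX+Z)}^2\le17d\,e^{-M/2}.
\]
\end{lemma}

\begin{proof}
For a probability measure $\nu$ on the ball of radius $\sqrt d$, define the entire functions
\[
F_\nu(z)=\int e^{z\ip xw-z^2\nm x^2/2}\,d\nu(x),\qquad J_\nu(z)=\int x\,e^{z\ip xw-z^2\nm x^2/2}\,d\nu(x).
\]
For real $z$ we have $\pmean_\nu(z,w)=J_\nu(z)/F_\nu(z)$. Put $R=30r$. Call $\nu$ \emph{regular} at $w$ if
\[
\E\Big[\exp\big(R|\ip X{w-aX}|+R^2d/2\big)\ \Big|\ aX+Z=w\Big]<e^M.
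\]
Averaged over $w=aX+Z$, the left side is at most $2e^{R^2d}\le2e^{M/2}$. So the true $\nu$ is regular except with probability $2e^{-M/2}$. Replacing $a$ by $a+s$ adds $s\ip x{w-ax}-s^2\nm x^2/2$ to the exponent in $F_\nu$ and $J_\nu$. Regularity therefore implies that, for complex $z$,
\begin{equation}\label{eq:growth}
|F_\nu(z)|\le e^MF_\nu(a),\qquad\nm{J_\nu(z)}\le\sqrt d\,e^MF_\nu(a)\qquad(|z-a|\le R).
\end{equation}

\emph{The estimator.} For a small $\zeta>0$, query $\pmean_\nu(a_j,w+\zeta\alpha)$ for all $j\in[k]$ and all $\alpha\in\mathbb Z_{\ge0}^d$ with $\nm\alpha_1\le2q-2$. Fix an enumeration of the finitely supported probability measures on the ball that have rational atoms and weights. Let $\nu'$ be the first one that is regular at $w$ and reproduces every answer to within $\zeta^{2q}$. If there is none, let $\nu'=\delta_0$. Output $\widehat\pmean(w)=\pmean_{\nu'}(a,w)$. When $\nu$ is regular at $w$, a suitable $\nu'$ exists by density and continuity. Assume this from now on.

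\emph{Derivatives at the available levels.} Below, $o(1)$ refers to $\zeta\to0$, uniformly over $\nu$, $\nu'$ and bounded sets of $w$. The derivatives of $\pmean_\nu(a_j,\cdot)$ of each order are bounded uniformly in $\nu$, because they are multiples of cumulants of a bounded random vector. Forward differences thus show that the $w$-derivatives of $\pmean_\nu$ and $\pmean_{\nu'}$ of order at most $2q-2$ differ by $o(1)$ at $(a_j,w)$.

For real $z>0$ we have $z\,\partial_zF=\ip w{\nabla_wF}-\Delta_wF$ and $\nabla_w\log F=z\pmean$. It follows that
\[
\partial_z(z\pmean)=\nabla_w\big(\ip w\pmean-\operatorname{div}_w\pmean-z\nm\pmean^2\big).
\]
By induction, $\partial_z^i\pmean$ is a fixed polynomial in $w$, $z$, $1/z$ and the $w$-derivatives of $\pmean$ of order at most $2i$. Hence $\partial_z^i(\pmean_\nu-\pmean_{\nu'})(a_j,w)=o(1)$ for all $i<q$.

\emph{Extrapolation.} The ratios $J/F$ may have complex poles, so we clear the denominators. Let
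\[
H(z)=\frac{J_\nu(z)F_{\nu'}(z)-J_{\nu'}(z)F_\nu(z)}{F_\nu(a)F_{\nu'}(a)}.
\]
This function is entire, $H(a)=\pmean_\nu(a,w)-\widehat\pmean(w)$, and $H^{(i)}(a_j)=o(1)$ for $i<q$. The Hermite interpolant of these $M$ values is therefore $o(1)$ at $a$. With $\pi_M(z)=\prod_j(z-a_j)^q$, Hermite's remainder formula gives
\[
H(a)=o(1)+\frac1{2\pi\mathrm i}\oint_{|z-a|=R}\frac{\pi_M(a)}{\pi_M(z)}\,\frac{H(z)}{z-a}\,dz.
\]
On the contour, $|\pi_M(a)/\pi_M(z)|\le29^{-M}\le e^{-3M}$, and $\nm{H(z)}\le2\sqrt d\,e^{2M}$ by \eqref{eq:growth}. Choose $\zeta$ small enough, depending only on $d,q,a,a_1,\dots,a_k$ and $\lceil\nm w\rceil$. Then $\nm{H(a)}\le3\sqrt d\,e^{-M}$.

When $\nu$ is not regular, the error is at most $2\sqrt d$. So the mean squared error is at most $9de^{-2M}+8de^{-M/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At each step of Algorithm~\ref{alg}, take $r$ from \eqref{eq:cover}. Apply Lemma~\ref{lem:extrap} with the least $k$ for which $kq$ is at least the right side of \eqref{eq:cover}. The mean squared error is then at most $\varepsilon^2$, and $k\le C(d+\log(1/\varepsilon))$. This gives the stated number of queries.

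The rest is the usual analysis of stochastic localization. Let $Y_\tau=\tau X+B_\tau$, where $B$ is a Brownian motion, so that $Y_1\sim P$. In its own filtration, $Y$ is a Brownian motion with drift
\[
b_\tau=\E[X\mid Y_\tau]=\pmean_\nu(\sqrt\tau,Y_\tau/\sqrt\tau),
\]
and $b_\tau$ is a martingale bounded by $\sqrt d$ \cite{EM}. On $[i/T,(i+1)/T)$, the algorithm replaces this drift by the estimate of $b_{i/T}$, or by zero when $i=0$. Girsanov's theorem and the orthogonality of martingale increments give
\[
\mathrm{KL}(P\,\|\,\widehat P)\le\frac1{2T}\Big(\sum_{i=0}^{T-1}\E\nm{b_{(i+1)/T}-b_{i/T}}^2+\nm{b_0}^2+T\varepsilon^2\Big)\le\frac d{2T}+\frac{\varepsilon^2}2\le\varepsilon^2.
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:chain}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At least one query is needed, since the targets $\gN(\pm\sqrt d\,e_1,I_d)$ are more than $0.2$ apart in total variation. The lower bound then follows from Theorem~\ref{thm:schedule} and Lemma~\ref{lem:threshold}.

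For the upper bound, apply Theorem~\ref{thm:upper} with $\varepsilon=0.1$, and note that $\binom{d+2q}d\le(d+1)^{2q}$. It suffices to satisfy \eqref{eq:cover} with
\[
q\le1+C\big(D+\sqrt{d\log d}/L\big).
\]
If $L\le3$, use $\Sigma=\{0\}$, $r=1$ and $q=O(d)$. In this case the bound $\binom{d+2q}d\le2^{d+2q}$ shows that $e^{O(d)}$ queries suffice.

If $L\ge4$, put $\ell=\lfloor L/2\rfloor$ and $a_-=a(\smax)<1$. Take $\ell$ equally spaced amplitudes in $[a_-,1]$ and $\ell$ equally spaced amplitudes in $[a_-,\min\{1,2a_-\}]$, including the endpoints. The two lists may overlap. There are two cases.
\begin{itemize}
\item Suppose that $a\ge a_-$. Let $k=\lceil L\sqrt{(\log d)/d}\rceil$, which is at most $\ell$ for large $d$. The first list has $k$ points within distance $r=\min\{1,5k/L\}$ of $a$. So it suffices to have $q\ge C(dk/L^2+(\log d)/k)$, and this is $O(d/L^2+\sqrt{d\log d}/L)$.
\item Suppose that $a<a_-$. The whole second list is within distance $r=\min\{1,2a_-\}$ of $a$. So it suffices to have $q\ge C(da_-^2+\log d)/L$, and this is $O(D+\sqrt{d\log d}/L)$.\qedhere
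\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
For the lower bound, let the first patch have a law in $\gP_Q$, and let the other patches be independent standard Gaussians. Only the score of the first patch carries information, so Theorem~\ref{thm:vanilla} applies in dimension $Q$.

For the upper bound, the conditional law of any patch given the earlier ones belongs to $\gP_Q$. Sample the patches in order, using Theorem~\ref{thm:upper} in dimension $Q$ with $\Sigma=\{0\}$, $r=1$, $\varepsilon=Q/(10d)$ and $q=O(Q+\log d)$. Each patch costs at most $d^C2^{Q+2q}$ queries, which is $d^{O(1)}e^{O(Q)}$. As in \cite{CFF}, the total variation errors of the $d/Q$ patches add up, and their sum is at most $0.1$.
\end{proof}

\end{document}
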